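# The Value of Measurement Passing for D-Optimal Estimation in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ sensors may send $k$ measurements to a fusion center that estimates a $d$-dimensional state. Sensors may also pass measurements along a directed network for others to send. The *loss* of a policy is the factor by which the geometric mean of the error variances exceeds that of the best centrally planned selection. Let $k\ge 2d$, and let $\Psi=\sum_i 1/r_i$, where $r_i$ counts the sensors reachable from sensor $i$. With unlimited passing, a simple randomized policy has loss at most $1+2\Psi$ on every network. When $d\ge n$, no policy has worst-case loss below $\Psi/(4e)$. For sensors acting in sequence, the optimal loss is $\Theta(\min\{n,d\})$ without passing, whether or not decisions are relayed, and $\Theta(\min\{\log n,d\})$ with unlimited passing. For sequential sensors we also find the optimal order of the loss for every passing budget, provided each measurement involves boundedly many independent targets of bounded dimension.

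## I. Introduction

A team of sensing vehicles usually gathers far more data than it can upload. Each vehicle must therefore choose a few measurements for the fusion center without knowing what all the others have seen [1]. Local links can help in two ways. A vehicle can announce what it chose, or it can hand over measurements for another vehicle to upload.

The usual analysis uses only the fact that the log-determinant of the Fisher information is monotone submodular. Sequential greedy selection then attains half of the optimum [2], and this guarantee degrades when sensors observe fewer decisions [3], [4]. Grimsman, Kirchner, Hespanha and Marden [5] introduced measurement passing. They showed that it raises the guarantee to $n/(2n-1)$, and that no deterministic policy in their model does better. A related barrier at $1/2$ holds for one-way communication under a cardinality constraint [6]. The authors of [5] close with two questions. Is it more valuable to relay decisions or to pass measurements? What should be done when sensors hear only some of their predecessors? Their preliminary exploration of the first question favored decisions.

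A constant fraction of a log-determinant says little about the estimate, since it allows the error variances to be worse by an unbounded factor. This paper studies that factor directly, and answers both questions for it. Table I summarizes the results.

**Table I.** Optimal worst-case loss for $k\ge2d$. Here $H_n=\sum_{j\le n}1/j$.

| Network | Communication | Loss |
|---|---|---|
| Any acyclic network | None, or decisions only | $\Theta(\min\{n,d\})$ |
| Sequential | Unlimited passing | $\Theta(\min\{H_n,d\})$ |
| Any network, with $d\ge n$ | Unlimited passing | $\Theta(\Psi)$ |
| Sequential, or acyclic with $d\ge n$ | $m$ passed per sensor, bounded multi-target instances | $\Theta\big(\frac{\min\{n,d\}}{1+m/k}+\min\{\Psi,d\}\big)$ |

Theorem 1 is the main result. It identifies $\Psi$ as the graph parameter that governs the loss, with bounds whose leading terms differ by a factor of $e$ when $k\gg d\gg n$. Its policy relays no decisions. Theorem 2 treats the sequential network of [5]. When $d=n$, passing lowers the loss from linear to logarithmic, while the augmented greedy policy of [5] still has loss $\Omega(n/\log n)$. Theorems 3 and 4 concern limited passing. Theorems 5 and 6 concern limited computation and small uplink budgets.

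Several lines of work supply ideas used here.

- **Optimal design.** Centralized determinant maximization under matroid constraints is studied in [7]. Our trace certificate goes back to Kiefer and Wolfowitz [8], and Lemma 2 is a form of the exchange argument of Madan et al. [9].
- **Online Nash welfare.** With single-coordinate measurements and no passing, the sequential problem is essentially online Nash welfare maximization. Banerjee et al. [10] proved a linear lower bound there, showed that myopic greedy performs poorly, and obtained a logarithmic ratio from predictions of the future. The case $m=0$ of our lower bounds is thus essentially theirs. Our policies use no predictions.
- **Core-sets.** Composable core-sets for determinants are studied in [11], [12], and Theorem 4 adapts the hidden-direction construction of [11]. Random partitions, analyzed through the fact that rejected elements do not affect a selection, appear in [13], [14].

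To our knowledge, the dependence of the optimal loss on the network and on the passing budget is new.

## II. Model

Sensor $i\in\{1,\dots,n\}$ holds a finite set $S_i$ of measurements, and these sets are disjoint. Measurement $s$ has a $d\times d$ information matrix $Q_s\succeq0$, and the prior has information matrix $Q_0\succ0$. For a set $x$ of measurements, let

$$M(x)=Q_0+\sum_{s\in x}Q_s,\qquad f(x)=\ln\frac{\det M(x)}{\det Q_0}.$$

In a linear Gaussian model, $M(x)^{-1}$ is the error covariance, so $\det M(x)^{-1/d}$ is the geometric mean of the principal error variances. As in [5], the benchmark for an instance $I$ is

$$\mathrm{OPT}(I)=\max\{f(y_1\cup\dots\cup y_n): y_i\subseteq S_i,\ |y_i|\le k\}.$$

A *coordinate instance* has $Q_0=\mathrm{Id}$, and each of its matrices $Q_s$ is a nonnegative multiple of some $\mathbf e_c\mathbf e_c^\top$.

**Example (Multiple Targets).** Suppose the state consists of $T$ independent targets of dimension $b$, so $d=bT$. An instance is of *type $(b,q)$* if $Q_0$ and all $Q_s$ are block diagonal with respect to the targets, and each $Q_s$ has at most $q$ nonzero blocks. For cameras locating ground targets with independent noise, $b=2$ and $q$ is the largest number of targets in one image. Coordinate instances are of every type.

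### A. Measurement Passing on a Network

Let $G$ be a directed graph on the sensors, possibly with cycles. Let $R_i$ be the set of sensors reachable from $i$, including $i$. Put $r_i=|R_i|$ and $D_t=\{i:t\in R_i\}$, and define

$$\Psi(G)=\sum_{i=1}^n\frac1{r_i}.$$

The sequential setting of [5] is the directed path $P_n$, for which $\Psi=H_n$.

Under a *policy* with passing budget $m\le\infty$, each sensor $t$ passes a set $z_t$ and transmits a set $x_t$, where

$$z_t\subseteq S_t,\quad |z_t|\le m,\qquad x_t\subseteq S_t\cup\bigcup_{i\in D_t}z_i,\quad |x_t|\le k.$$

The network and the budgets are known. The sets $z_t$ and $x_t$ may be any measurable functions of $Q_0$, of all the data of the sensors in $D_t$, and of a shared random seed. Relaying decisions is therefore always allowed, even when $m=0$. The fusion center receives $x=\bigcup_t x_t$, in which duplicates count once.

The *loss* of a policy $\pi$ and the *optimal loss* are

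$$\Lambda(\pi,I)=\exp\frac{\mathrm{OPT}(I)-\mathbb E f(x)}{d},\qquad \Lambda^*(G,m)=\inf_\pi\sup_I\Lambda(\pi,I).$$

For a deterministic policy, the loss is the reciprocal of the classical D-efficiency.

### B. The Scatter Policy

Write $X(y)=Q_0/n+\sum_{s\in y}Q_s$. Given a set $A$ of measurements, the *exact rule* returns the subset $y$ of size $\min\{k,|A|\}$ that maximizes $\det X(y)$. Ties are broken lexicographically by label.

**Definition 1 (Scatter Policy).** Each sensor $i$ addresses each of its measurements, independently, to a uniformly random sensor in $R_i$. Each sensor applies the exact rule to the measurements addressed to it and transmits the result.

In the *silent policy*, sensor $i$ simply applies the exact rule to $S_i$.

## III. Benchmarking Performance

For $k\ge d$, let $\kappa=(k-d+1)/k$. Note that $\kappa\ge1/2$ when $k\ge2d$.

**Theorem 1.** *For every directed graph $G$ and all $k\ge d$,*

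$$\Lambda^*(G,\infty)\le 1+\frac{\Psi(G)}{\kappa},\tag{1}$$

$$\Lambda^*(G,\infty)\ge\frac{\kappa}{e}\cdot\frac{d}{d+n-1}\,\Psi(G).\tag{2}$$

*The scatter policy attains (1), and (2) holds already for coordinate instances. In particular, if $k\ge2d$ and $d\ge n$, then $\Psi/(4e)\le\Lambda^*(G,\infty)\le1+2\Psi$.*

**Theorem 2.** *Let $k\ge2d$.*

*(a) For every acyclic $G$,*
$$\tfrac1{4e}\min\{n,d\}\le\Lambda^*(G,0)\le1+2\min\{n,d\}.$$
*The silent policy attains the upper bound.*

*(b) For the sequential network,*
$$\tfrac1{16e}\min\{H_n,d\}\le\Lambda^*(P_n,\infty)\le1+2\min\{H_n,d\}.$$

*(c) Let $n\ge d\ge3$. Consider any policy on $P_n$ in which each $x_i$ maximizes $f(x_1\cup\dots\cup x_i)$ over the sets available to sensor $i$. Whatever the policy passes, its worst-case loss is at least $\lfloor d/\ln d\rfloor/(4e)$.*

The parameter $\Psi$ makes networks easy to compare. It equals $n$ with no links, and $(n+1)/2$ when all sensors report to one hub. It equals $\alpha H_{n/\alpha}$ for $\alpha$ disjoint paths of equal length, and $H_\ell^2$ for an $\ell\times\ell$ grid directed toward one corner. It equals $1$ for a strongly connected network.

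By part (a), relaying decisions improves on silence by at most a constant factor in the worst case. Passing without any relayed decisions can do far better. For instance, take $P_n$ with $n=d=1000$ and $k=10^4$. Inequality (6) below shows that every policy without passing has worst-case loss above $165$. The scatter policy has loss below $9.4$.

### A. Proof for Theorem 1

For the received set $x$, define the *residual* of a measurement $s$ by

$$u_s=\mathbf 1[s\notin x]\operatorname{tr}\big(M(x)^{-1}Q_s\big).$$

We use two standard facts, proved in Appendices A and B.

**Lemma 1.** *For every fixed set $y$ of measurements,*
$$\exp\frac{f(y)-\mathbb Ef(x)}d\le1+\frac1d\sum_{s\in y}\mathbb Eu_s.$$

**Lemma 2.** *Let $B\succ0$ and $Q_s\succeq0$, $s\in A$, be $b\times b$ matrices, and let $\ell\ge b$. Let $y\subseteq A$ maximize the determinant of $X=B+\sum_{s\in y}Q_s$ among subsets of size $\min\{\ell,|A|\}$. Then $\operatorname{tr}(X^{-1}Q_s)\le b/(\ell-b+1)$ for all $s\in A\setminus y$.*

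We also use the matrix convexity of inversion. For positive definite $X_1,\dots,X_J$, it gives

$$\Big(\sum_{j}X_j\Big)^{-1}\preceq\frac1{J^2}\sum_jX_j^{-1}.\tag{3}$$

#### 1) Equation (1)

Consider a deterministic rule $\sigma$ that maps each set $A$ to a subset of size at most $k$. Call it *$\eta$-good* if every $s\in A\setminus\sigma(A)$ satisfies

$$\sigma(A\setminus\{s\})=\sigma(A)\qquad\text{and}\qquad\operatorname{tr}\big(X(\sigma(A))^{-1}Q_s\big)\le\eta.$$

By Lemma 2, the exact rule is $\eta$-good with $\eta=d/(\kappa k)$.

**Lemma 3.** *Fix sets $z_i\subseteq S_i$. Suppose their elements are addressed as in Definition 1, and each sensor applies an $\eta$-good rule to the elements addressed to it. Then $\mathbb Eu_s\le\eta/r_i$ for every $s\in z_i$.*

*Proof.* Condition on the addresses of all measurements other than $s$, and let $A_t$ be the set of those addressed to $t$. Define

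$$X_t=X(\sigma(A_t)),\qquad J=\{t\in R_i: s\notin\sigma(A_t\cup\{s\})\}.$$

For every $t\in J$, goodness gives $\sigma(A_t\cup\{s\})=\sigma(A_t)$ and $\operatorname{tr}(X_t^{-1}Q_s)\le\eta$.

If the address of $s$ is outside $J$, then $s$ is transmitted and $u_s=0$. Otherwise every sensor $t$ transmits $\sigma(A_t)$. These sets are disjoint, so $M(x)=\sum_tX_t\succeq\sum_{t\in J}X_t$. Then (3) gives $u_s\le\eta/|J|$. This second case has probability $|J|/r_i$. ∎

Apply Lemma 3 with $z_i=S_i$, and Lemma 1 with $y$ optimal. The loss is at most $1+k\eta\Psi/d=1+\Psi/\kappa$, which proves (1).

The same bound holds against a planner who may also pass measurements. Indeed, if sensor $t$ transmits a measurement of sensor $i$, then $r_i\ge r_t$.

#### 2) Equation (2)

For later use, we give sensor $i$ its own budget $k_i\ge k$, both in the policy and in OPT.

Our hard instances are random. Each coordinate $c$ draws an *owner* $a_c\in\{1,\dots,n\}$ and *heights* $h_{jc}\in[-\infty,\infty)$, one for each sensor $j$. The draws are independent and identically distributed across coordinates, with $\Pr(a_c=i)=p_i>0$. Almost surely, the owner's height is positive and strictly the largest.

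For a parameter $L>1$, let $Q_0=\mathrm{Id}$. For each $c$, give sensor $j$ exactly $k_j$ measurements with matrix $L^{h_{jc}}\mathbf e_c\mathbf e_c^\top$. Let $N_c$ be the number of the owner's measurements of coordinate $c$ that the fusion center receives. The next lemma is proved in Appendix C.

**Lemma 4.** *Let $\gamma_1,\dots,\gamma_n,\Phi>0$. Suppose that, for every $L$, a policy satisfies*

$$\mathbb E\sum_{c=1}^d\frac{\gamma_{a_c}p_{a_c}}{k_{a_c}}N_c\le\frac1\Phi.\tag{4}$$

*Then its worst-case loss on these instances is at least*
$$\kappa\,\frac d{d+n-1}\,\Phi\prod_i\gamma_i^{p_i}.$$

It remains to choose heights that hide the owner from all sensors at once. Let $K_i=\sum_{t\in R_i}k_t$ and $\Psi=\sum_ik_i/K_i$. This agrees with $\Psi(G)$ for equal budgets. Put

$$p_i=\frac{k_i}{K_i\Psi},\qquad w_i=\frac{p_i}{K_i},\qquad\gamma_i=\sum_{j:K_j\le K_i}p_j.$$

Sorting the sensors by $K_i$ shows that $\sum_ip_i\ln\gamma_i\ge\int_0^1\ln v\,dv=-1$.

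Fix $\varepsilon>0$ and consider one coordinate, omitting its index. Independently draw an owner $a\sim p$, an exponential variable $U$ of rate $\varepsilon$, and exponential variables $Y_j$ of rates $w_j$. Set

$$h_a=U,\qquad h_j=U-Y_j\quad(j\ne a).$$

Fix a sensor $t$ and write $D=D_t$ and $W_t=\varepsilon+\sum_{j\in D}w_j$. The sensor observes $h_D=(h_j)_{j\in D}$. A sensor $i\in D$ can be the owner only on the region where $h_i$ is positive and is the largest entry of $h_D$. On that region, the density of $h_D$ given $a=i$ is

$$\phi=\varepsilon e^{-\varepsilon h_i}\prod_{j\in D\setminus\{i\}}w_je^{-w_j(h_i-h_j)}.$$

Given any other owner in $D$, the density there is zero. Given any owner outside $D$, it is

$$\int_{h_i}^\infty\varepsilon e^{-\varepsilon v}\prod_{j\in D}w_je^{-w_j(v-h_j)}\,dv=\phi\,\frac{w_i}{W_t}.$$

Bayes' rule therefore yields

$$\Pr(a=i\mid h_D)\le\frac{K_iW_t}{K_iW_t+\sum_{j\notin D}p_j}\le\frac{K_iW_t}{\gamma_i}.\tag{5}$$

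The last step holds because the denominator is at least $\sum_{j\in D}p_jK_i/K_j+\sum_{j\notin D}p_j\ge\gamma_i$.

By independence, (5) remains valid after conditioning on everything sensor $t$ knows, including the seed. Suppose $t$ transmits a measurement of coordinate $c$ taken by sensor $i$. It counts toward $N_c$ only if $a_c=i$. Its conditional expected contribution to the sum in (4) is thus at most

$$\frac{\gamma_ip_i}{k_i}\cdot\frac{K_iW_t}{\gamma_i}=\frac{W_t}\Psi.$$

Sensor $t$ transmits at most $k_t$ measurements, and

$$\sum_tk_tW_t=\varepsilon\sum_tk_t+\sum_iw_iK_i=\varepsilon\sum_tk_t+1.$$

So every policy satisfies (4) with $\Phi=\Psi/(1+\varepsilon\sum_tk_t)$. Applying Lemma 4 and letting $\varepsilon\to0$ proves (2). ∎

The leading constant in (1) cannot be lowered for all networks. If $G$ consists of $\alpha\ge2$ disjoint copies of one network, then (5) also holds with every $\gamma_i$ equal to $1-1/\alpha$. The factor $1/e$ in (2) can then be replaced by $1-1/\alpha$.

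### B. Proof for Theorem 2

#### 1) Part (a)

The silent policy is the scatter policy on the graph with no links, so its loss is at most $1+2n$. Moreover, each unsent $s\in S_i$ satisfies $Q_s\preceq\eta X(x_i)$ with $\eta=2d/k$. Since $\sum_iX(x_i)=M(x)$, the residuals of an optimal selection sum to at most $k\eta d$. By Lemma 1, the loss is also at most $1+2d$.

For the lower bound, we prove that every acyclic $G$ and every finite $m$ satisfy

$$\Lambda^*(G,m)\ge\frac\kappa e\cdot\frac{nd}{n+d-1}\cdot\frac1{1+m/k}\ge\frac{\min\{n,d\}}{4e(1+m/k)}.\tag{6}$$

Number the sensors in topological order. In Lemma 4, take $k_i=k$, $p_i=1/n$ and $\gamma_i=(n-i+1)/n$, so that $\prod_i\gamma_i^{p_i}\ge1/e$. Let $h_{jc}=j$ for $j\le a_c$, and $h_{jc}=-\infty$ otherwise.

The received elements of $S_i$ lie in $(x_i\cap S_i)\cup z_i$. This set has at most $k+m$ elements and is determined by $S_1,\dots,S_i$ and the seed. Given these data, the event $a_c=i$ has probability at most $1/(n-i+1)$. The left side of (4) is therefore at most $n(k+m)/(n^2k)$, and (6) follows.

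#### 2) Part (b)

The upper bound follows from (1) and the silent policy.

For the lower bound, let $J=\lfloor\log_2(n+1)\rfloor$, so that $J\ge H_n/2$. Working backward from sensor $n$, form consecutive groups of sizes $1,2,\dots,2^{J-1}$. Give the remaining sensors no measurements.

View the groups as $J$ sensors on a path, with budgets $2^jk$ for $0\le j<J$. Use the instances from the proof of (2), giving each member of a group $k$ of that group's measurements of each coordinate. The value of OPT is the same in both views, and every policy for the sensors induces a policy for the groups.

The groups have $\Psi=\sum_{j=0}^{J-1}2^j/(2^{j+1}-1)\ge J/2$. Hence the worst-case loss is at least

$$\frac1{2e}\cdot\frac d{d+J-1}\cdot\frac J2\ge\frac{\min\{d,H_n\}}{16e}.$$

#### 3) Part (c)

Let $g=\lfloor d/\ln d\rfloor\ge2$, $\ell=d-g+1$ and $L=nk+1$. Use only the last $\ell$ sensors, renumbered $1,\dots,\ell$. Let $Q_0=\mathrm{Id}$, and give sensor $i$ exactly $k$ measurements $L^i\mathbf e_c\mathbf e_c^\top$ for each $c\ge i$. The prior and the measurements taken before sensor $i$ add at most $L^i$ to any diagonal entry.

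Fix $c<\ell$. We claim that at most $k/g+2$ measurements with matrix $L^c\mathbf e_c\mathbf e_c^\top$ are received. Otherwise, let $i$ be the sensor whose choice first takes the count above this number. One of the $g$ coordinates $c'\ge\ell$ gets at most $k/g<k$ measurements of precision $L^i$ from sensor $i$. After step $i$, the diagonal entries at $c$ and $c'$ are therefore $\alpha L^c$ and $\alpha'L^i$, with $\alpha>k/g+2$ and $\alpha'\le k/g+1$.

Sensor $i$ could replace one newly sent measurement $L^c\mathbf e_c\mathbf e_c^\top$ by an unsent measurement of $c'$ from $S_i$. This would multiply the determinant by $(\alpha-1)(\alpha'+1)/(\alpha\alpha')>1$, a contradiction.

The final entry at each $c<\ell$ is thus at most $4(k/g)L^c$. The last $g$ entries have geometric mean at most $(k/g+1)L^\ell\le2(k/g)L^\ell$. The benchmark can obtain $kL^c$ at each $c<\ell$, and $\lfloor k/g\rfloor L^\ell\ge kL^\ell/(2g)$ at each of the others. So the loss is at least $g^{1-g/d}/4$. This is at least $g/(4e)$, because $g^{g/d}\le d^{1/\ln d}=e$. ∎

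## IV. Limited Passing

The scatter policy may move every measurement that a sensor holds. In the multi-target setting a shortlist suffices, and its size does not depend on $|S_i|$. Let $\Lambda^*_{b,q}$ denote the optimal loss over instances of type $(b,q)$.

**Theorem 3.** *Let $k\ge2d$ and $m<\infty$, and put*

$$\Gamma=\frac{\min\{n,d\}}{1+m/k}+\min\{\Psi(G),d\}.$$

*Then $\Lambda^*_{b,q}(G,m)\le1+4qb\,\Gamma$ for every $G$. If $G=P_n$, or if $G$ is acyclic and $d\ge n$, then also $\Lambda^*_{b,q}(G,m)\ge\Gamma/(20e)$.*

In these cases, and for fixed $b$ and $q$, passing divides the worst-case loss by about $1+m/k$ until it reaches the floor set by the network. Without some structure the gain is much smaller.

**Theorem 4.** *Let $G$ be acyclic, $n\ge d$, $k\ge1$ and $m<\infty$. Even when all measurements have rank one,*

$$\Lambda^*(G,m)\ge\frac d{4e\,(3+2\ln(1+m/k))}.$$

### A. Proof for Theorem 3

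The lower bound follows from (2), (6) and Theorem 2(b), all of which use coordinate instances. The silent policy gives the upper bound when $m<k$ or $\Psi>d$.

For the remaining case, we define shortlists for any $m\ge2d$. A superscript $c$ now denotes the block of target $c$. Let $m'=\lfloor m/T\rfloor$. Let $z_{ic}$ maximize $\det X(z)^c$ over subsets $z\subseteq S_i$ of size $\min\{m',|S_i|\}$. Put $z_i=\bigcup_cz_{ic}$, so $|z_i|\le m$.

**Lemma 5.** *Let $y=\bigcup_i y_i$, where $y_i\subseteq S_i$ and $|y_i|\le k$. Suppose that $\mathbb Eu_s\le\mu_i$ for all $s\in z_i$ whenever $y_i\neq\emptyset$. Then*

$$\frac1d\sum_{s\in y}\mathbb Eu_s\le\frac{2k}m\min\{qbn,d\}+\frac{2qb}d\sum_{i:y_i\ne\emptyset}k\mu_i.$$

*Proof.* Let $\lambda=b/(m'-b+1)$. Since $m'-b+1\ge m/(2T)$, we have $\lambda\le2d/m$ and $\lambda m'\le2b$.

Write $M=M(x)$ and $\alpha_{ic}=\operatorname{tr}((M^c)^{-1}X(x\cap S_i)^c)$, so that $\sum_i\alpha_{ic}=b$. For $o\in y_i\setminus z_i$, Lemma 2 gives $Q_o^c\preceq\lambda X(z_{ic})^c$. Splitting $z_{ic}$ into sent and unsent measurements yields

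$$u_o\le\lambda\sum_{c:\,Q_o^c\ne0}\Big(\alpha_{ic}+\sum_{s\in z_{ic}}u_s\Big).$$

Sum over $i$ and $o$. There are at most $nkq$ terms $\alpha_{ic}$, each at most $b$. Also, each pair $(i,c)$ occurs at most $k$ times. These terms therefore contribute at most $\lambda k\min\{qbn,d\}$.

The other terms contribute at most $q\lambda m'\mu_i\le2qb\mu_i$ in expectation for each $o$. An element of $y_i\cap z_i$ contributes at most $\mu_i$. ∎

Now let $m\ge k$ and scatter only the shortlists. Lemma 3 allows $\mu_i=2d/(kr_i)$. By Lemmas 1 and 5, the loss is at most

$$1+\frac{2k}m\min\{qbn,d\}+4qb\Psi.$$

Since $2k/m\le4/(1+m/k)$, this is at most $1+4qb\Gamma$ when $\Psi\le d$. ∎

### B. Proof for Theorem 4

Use only the last $d$ sensors in a topological order, renumbered $1,\dots,d$. At most $dk$ measurements are then received. Let $Q_0=\mathrm{Id}$ and $L>1$. Draw a uniformly random orthonormal basis $v_1,\dots,v_d$, and put $V_j=\operatorname{span}(v_j,\dots,v_d)$.

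Project a fixed finite $1/2$-net of the unit sphere onto $V_j$, and normalize the nonzero projections. For each resulting vector $v$, give sensor $j$ exactly $k$ measurements $L^jvv^\top$. One of these vectors has $\langle v,v_j\rangle^2\ge1/2$. Choosing its $k$ copies for each $j$ gives determinant at least $\prod_j(kL^j/2)$, by triangularity.

Let $N_j$ be the sum of $\langle v,v_j\rangle^2$ over the received measurements $L^jvv^\top$ of sensor $j$. Hadamard's inequality in the basis $(v_j)$ gives

$$\det M(x)\le\prod_jL^j\big(N_j+(dk+1)/L\big).$$

The sets $S_1,\dots,S_j$ are determined by $v_1,\dots,v_{j-1}$. Given these vectors, $v_j$ is uniform on the unit sphere of $V_j$. For a fixed unit vector $v\in V_j$, let $\xi=(d-j+1)\langle v,v_j\rangle^2$. Its moments are at most those of a squared standard Gaussian, so $\mathbb Ee^{\xi/4}\le\sqrt2$. Hence $\mathbb E(\xi-\tau)^+\le6e^{-\tau/4}$.

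Sensor $j$ transmits or passes at most $k+m$ of its own measurements, and chooses them without knowing $v_j$. Use $\xi\le\tau+(\xi-\tau)^+$ with $\tau=4\ln(1+m/k)$ to obtain

$$\mathbb E\sum_j(d-j+1)N_j\le dk\tau+6d(k+m)e^{-\tau/4}=dk(\tau+6).$$

Apply Jensen's inequality and let $L\to\infty$. The worst-case loss is at least $(d!)^{1/d}/(2(\tau+6))$, and $(d!)^{1/d}\ge d/e$. ∎

## V. Suboptimal Selections and Small Budgets

### A. A Polynomial-Time Rule

The exact rule requires a combinatorial search. We can replace it by a sequential rule in the style of Wynn [15]. Starting from $y=\emptyset$, repeatedly add the unchosen measurement that maximizes $\operatorname{tr}(X(y)^{-1}Q_s)$, breaking ties by label. Stop after $k$ steps or when none remain. On a set $A$, this takes $O(k(|A|d^2+d^3))$ arithmetic operations.

**Lemma 6.** *If $k\ge14d\log_2(2d)$, the sequential rule is $(36d/k)$-good.*

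The proof is in Appendix D. Combining it with Lemmas 1 and 3 gives the following.

**Theorem 5.** *Let $m=\infty$ and $k\ge14d\log_2(2d)$. On every network, the scatter policy with the sequential rule has loss at most $1+36\Psi(G)$.*

### B. Small Uplink Budgets

On $P_n$, the assumption $k\ge d$ is needed for a finite loss. With passing, however, the obstruction is confined to the last few sensors. Let $\mathrm{OPT}_j$ denote the benchmark restricted to sensors $1,\dots,j$.

**Theorem 6.** *Consider the network $P_n$.*

*(a) If $n\ge2$ and $1\le k<d$, then $\Lambda^*(P_n,\infty)=\infty$.*

*(b) Let $k\ge1$ and $g=\lceil2d/k\rceil\le n$. With $m=\infty$, a deterministic policy guarantees*

$$f(x)\ge\mathrm{OPT}_{n-g+1}-d\ln(1+2H_n).$$

*On instances of type $(b,q)$, the budget $m=2dk$ suffices if $1+2H_n$ is replaced by $2+4qbH_n$.*

For $k\ge2d$ we have $g=1$, so the logarithmic loss on $P_n$ needs no randomization.

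*Proof.* (a) Let $Q_0=\mathrm{Id}$ and $L>1$. Give sensor $n-1$ one measurement $L\mathbf e_c\mathbf e_c^\top$ for each $c\le k+1$. Give sensor $n$ one measurement $L^2\mathbf e_c\mathbf e_c^\top$ for each of these coordinates except a uniformly random $c^*$.

The optimal determinant is at least $L^{2k+1}$, and no outcome exceeds $3^{k+1}L^{2k+1}$. With probability at least $1/(k+1)$, sensor $n-1$ does not transmit its measurement of $c^*$. Sensor $n$ then has $k$ slots for $k+1$ needed measurements, so the determinant is at most $3^{k+1}L^{2k}$. Let $L\to\infty$.

(b) Let $z_i=S_i$. Working backward from sensor $n$, form $\lfloor n/g\rfloor$ batches of $g$ consecutive sensors. The first sensor of each batch considers all passed measurements available to it, including its own, that no earlier batch selected. It applies the exact rule with budget $gk\ge2d$. The members of the batch transmit the selection, at most $k$ measurements each.

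For $i\le n-g+1$, an unsent $s\in z_i$ is rejected by $\lfloor r_i/g\rfloor$ batches, whose selections are disjoint. Lemma 2 and (3) give

$$u_s\le\mu_i:=\frac{2d}{gk\lfloor r_i/g\rfloor},\qquad\sum_{i\le n-g+1}k\mu_i\le2dH_n.$$

Lemma 1 now proves the first claim. For the second, let the $z_i$ be the shortlists of Section IV and apply Lemma 5 as well. ∎

Passing is essential in (b). If $m=0$ and $n>g$, placing the instance from (a) at sensors 1 and 2 rules out any additive guarantee of this kind.

## VI. Conclusion

For $k\ge2d$ and $d\ge n$, the optimal loss under unlimited measurement passing is determined up to a constant, on every directed network, by $\sum_i1/r_i$. On the sequential network this turns a linear loss into a logarithmic one, which relaying decisions cannot do. These conclusions concern D-efficiency and do not alter the bounds of [5] for general submodular objectives.

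Two questions remain open. For general networks with $d\ll n$, our upper and lower bounds need not match. Also, our lower bounds use measurements of widely different precision, and it would be useful to know the optimal loss when that range is bounded.

## References

[1] M. R. Kirchner, J. P. Hespanha, and D. Garagić, "Heterogeneous measurement selection for vehicle tracking using submodular optimization," *IEEE Aerospace Conference*, 2020.

[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, vol. 8, 1978.

[3] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," arXiv:1706.04082.

[4] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in distributed submodular maximization," arXiv:1807.10639.

[5] D. Grimsman, M. R. Kirchner, J. P. Hespanha, and J. R. Marden, "The impact of measurement passing in sensor network measurement selection," arXiv:2004.03050.

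[6] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, "The one-way communication complexity of submodular maximization with applications to streaming and robustness," arXiv:2003.13459.

[7] V. Madan, A. Nikolov, M. Singh, and U. Tantipongpipat, "Maximizing determinants under matroid constraints," arXiv:2004.07886.

[8] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, vol. 12, 1960.

[9] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," *Conference on Learning Theory*, 2019.

[10] S. Banerjee, V. Gkatzelis, A. Gorokh, and B. Jin, "Online Nash social welfare maximization with predictions," arXiv:2008.03564.

[11] P. Indyk, S. Mahabadi, S. Oveis Gharan, and A. Rezaei, "Composable core-sets for determinant maximization problems via spectral spanners," arXiv:1807.11648.

[12] S. Mahabadi and T.-D. Vuong, "Composable coresets for constrained determinant maximization and beyond," arXiv:2211.00289.

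[13] R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward, "The power of randomization: Distributed submodular maximization on massive datasets," arXiv:1502.02606.

[14] V. Mirrokni and M. Zadimoghaddam, "Randomized composable core-sets for distributed submodular maximization," arXiv:1506.06715.

[15] H. P. Wynn, "The sequential generation of D-optimum experimental designs," *Annals of Mathematical Statistics*, vol. 41, 1970.

## Appendix

### A. Proof for Lemma 1

We have $M(y)\preceq M(x)+\sum_{s\in y\setminus x}Q_s$. The arithmetic-geometric mean inequality for eigenvalues gives

$$\Big(\frac{\det M(y)}{\det M(x)}\Big)^{1/d}\le\frac1d\operatorname{tr}\big(M(x)^{-1}M(y)\big)\le1+\frac1d\sum_{s\in y}u_s.$$

Take expectations and apply Jensen's inequality. ∎

### B. Proof for Lemma 2

Let $s\in A\setminus y$ and $Y=X+Q_s$. The $\ell+1$ numbers $\operatorname{tr}(Y^{-1}Q_o)$, for $o\in y\cup\{s\}$, sum to at most $b$. Choose $o$ for which this number is at most $b/(\ell+1)<1$. By the optimality of $y$,

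$$\det X\ge\det(Y-Q_o)\ge\Big(1-\frac b{\ell+1}\Big)\det Y.$$

Also $\det Y\ge(1+\operatorname{tr}(X^{-1}Q_s))\det X$. Combining the two inequalities proves the claim. ∎

### C. Proof for Lemma 4

Let $c$ be a uniformly random coordinate, with owner $a$ and owner's height $h$. Then $M(x)_{cc}\le L^h(N_c+\zeta)$, where

$$\zeta=L^{-h}+\sum_{j\ne a}k_jL^{h_{jc}-h}.$$

By bounded convergence, $\mathbb E\zeta\to0$ as $L\to\infty$.

Let $d_i$ be the number of coordinates owned by sensor $i$. In the benchmark, each owner $i$ can devote $\lfloor k_i/d_i\rfloor\ge\kappa k_i/d_i$ measurements to each coordinate it owns. Averaging over the instance and the seed,

$$\begin{aligned}
\frac{\mathbb E[\mathrm{OPT}-f(x)]}d&\ge\mathbb E\ln\frac{\kappa k_a}{d_a(N_c+\zeta)}\\
&=\ln\kappa+\mathbb E\ln\gamma_a-\mathbb E\ln\frac{d_a}{p_a}-\mathbb E\ln\frac{\gamma_ap_a(N_c+\zeta)}{k_a}.
\end{aligned}$$

Independence across coordinates gives $\mathbb E[d_a/p_a]=\sum_i(1+(d-1)p_i)=n+d-1$. By (4), the argument of the last logarithm has mean at most $1/(d\Phi)+o(1)$. Apply Jensen's inequality to the last two terms and let $L\to\infty$. The supremum over instances is at least the average. ∎

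### D. Proof for Lemma 6

Deleting an unchosen measurement changes no step of the rule, so only the trace bound needs proof. Assume $|A|>k$, and run the rule for $k+1$ steps, choosing $s_1,s_2,\dots$. Put

$$X_j=X(\{s_1,\dots,s_j\}),\qquad\tau_j=\operatorname{tr}(X_{j-1}^{-1}Q_{s_j}).$$

The sequence $\tau_j$ is nonincreasing. We must show that $\tau_{k+1}\le36d/k$, and we may assume that $\tau_{k+1}>0$.

*Step 1: a bound independent of scale.* We use a rank argument similar to one in [11]. Let $\beta_j\ge\tau_j/d$ be the top eigenvalue of $X_{j-1}^{-1/2}Q_{s_j}X_{j-1}^{-1/2}$. Its eigenvector yields a vector $v_j$ with $v_jv_j^\top\preceq Q_{s_j}$ and $v_j^\top X_{j-1}^{-1}v_j=\beta_j$.

For $j,l\le d+1$, let $C_{jl}=v_j^\top X_{j-1}^{-1}v_l/\beta_j$. This matrix has unit diagonal and rank at most $d$. The quantity $v_l^\top X_{j-1}^{-1}v_l$ is at most $\tau_j$ when $l>j$, and at most $1$ when $l<j$. By Cauchy–Schwarz,

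$$|C_{jl}|\le\sqrt d\quad(l>j),\qquad|C_{jl}|\le\delta:=\sqrt{d/\tau_{d+1}}\quad(l<j).$$

Take a null vector $y$ of $C$ with $\|y\|_1=1$. Then $|y_j|\le\delta+\sqrt d\sum_{l>j}|y_l|$. Backward induction on the tail sums gives $1\le\delta(1+\sqrt d)^{d+1}/\sqrt d$. Hence

$$\tau_{d+1}\le(1+\sqrt d)^{2d+2}\le2^{4d^2}.$$

*Step 2: reduction to a constant.* Whenever $j+J\le k+1$,

$$(1+\tau_{j+J})^J\le\frac{\det X_{j+J-1}}{\det X_{j-1}}\le\Big(1+\frac{J\tau_j}d\Big)^d.\tag{7}$$

The first inequality uses $\det X_l\ge(1+\tau_l)\det X_{l-1}$. The second uses the arithmetic-geometric mean inequality and the fact that each later choice was a candidate at step $j$.

Taking $J=2d$ shows that $\psi_j=\log_2((1+\tau_j)/2)$ satisfies $\psi_{j+2d}\le\psi_j/2$. Since $\psi_{d+1}\le4d^2$, we have $\tau_{j_0}\le3$ for

$$j_0=d+1+2d\lceil2\log_2(2d)\rceil\le1+k/2.$$

*Step 3: repeated halving.* Suppose $\tau_j\le\tau=3\cdot2^{-l}$ for an integer $l\ge0$. Applying (7) with $J=3d\,2^l$ gives

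$$\ln(1+\tau_{j+J})\le\frac\tau9\ln10\le\frac\tau3\ln\frac52\le\ln\Big(1+\frac\tau2\Big),$$

where the last step uses concavity on $[0,3]$. Thus $\tau_{j_0+3d(2^l-1)}\le3\cdot2^{-l}$ whenever this index is at most $k+1$. The largest such $l$ satisfies $6d\,2^l>k/2$. Therefore $\tau_{k+1}\le36d/k$. ∎
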